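# Exact Maximization of Community Detection Criteria via Low-rank Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Profile likelihoods, modularity and related criteria define communities through a discrete optimization problem. Le, Levina and Vershynin solved such problems approximately by a low-rank method, with guarantees for two communities and at least logarithmic degree. We show that they can be solved exactly, in polynomial time and with high probability. The result covers a general class of smooth criteria and degree-corrected block models with any fixed number of communities, at every degree λ above a constant. It requires only that the error rate of the criterion be slightly below $\lambda^{-1/2}$, so it holds far below the exact recovery threshold. The misclassification bound becomes exponentially small, with an explicit exponent. For modularity, we also compute the exact maximum over partitions with arbitrarily many parts.

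## 1. Introduction

Let $A$ be the adjacency matrix of an undirected network on $n$ nodes, with degrees $d_i$ and total degree $m=\sum_i d_i$. Many methods estimate the community labels $c\in[K]^n$ by maximizing a criterion over label vectors $e$. Write $N_k(e)$ for the number of nodes labeled $k$, and put
$$O_{kl}(e)=\sum_{i,j}A_{ij}1\{e_i=k,\ e_j=l\},\qquad O_k=\sum_lO_{kl}.$$
The standard examples are the profile likelihoods of the stochastic block model (SBM) [6] and its degree-corrected version [14], modularity [19], and the extraction criterion [20]:
$$Q_{BM}=\sum_{k,l}O_{kl}\log\frac{O_{kl}}{N_kN_l},\qquad Q_{DC}=\sum_{k,l}O_{kl}\log\frac{O_{kl}}{O_kO_l},$$
$$Q_{NG}=\sum_k\Big(O_{kk}-\frac{O_k^2}{m}\Big),\qquad Q_{EX}=\frac{N_2}{N_1}O_{11}-O_{12}.$$
Here $0\log0=0$, and $Q_{EX}=-\infty$ if $N_1=0$.

Le, Levina and Vershynin [15] treated these criteria together, by searching the extreme points of a low-rank projection of the label set. They applied their main theorem to $K=2$ and expected degree λ. For the likelihoods, it gives a misclassified fraction $O(\log n/\sqrt\lambda)$ when $\lambda\gtrsim\log^2n$. For the other two criteria, it gives $O(1/\sqrt\lambda)$ when $\lambda\gtrsim\log n$.

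The estimation problem has since become well understood. Efficient algorithms reach the exact recovery threshold [1] and the optimal error exponent [11, 12, 17, 22]. The maximizers of the likelihoods and of modularity are consistent, and they equal $c$ when the signal is strong enough [3, 6, 21]. In that regime, recovering $c$ also solves the optimization problem. Below the exact recovery threshold this argument is unavailable, since an accurate estimate need not be a maximizer.

Less is known about the optimization problem itself. Maximizing modularity is NP-hard [7], and worst-case algorithms give only additive approximations [13]. On block models, local search succeeds for two communities with a strong signal [8], but for $K\ge3$ it faces an overlap gap [5]. The result closest to ours concerns a different objective. Coja-Oghlan [9] finds a minimum bisection in the symmetric two-block model with edge probabilities $a/n$ and $b/n$, provided $(a-b)^2\ge Ca\log a$ for a large constant $C$.

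We give one polynomial-time algorithm that returns an exact global maximizer of a general nonlinear criterion. It needs no model parameters, and it allows unequal, disassortative and degree-corrected communities. Its signal requirement has an explicit leading constant.

The plan of freezing most nodes and solving the small remaining components comes from [2, 9]. Our spectral start follows [12], and our conditions on the criterion are quantitative versions of those in [6, 21]. The main additional ingredient is a bound on clusters of nodes that are nearly tied at the maximizer. Its proof adapts the idea behind isolation lemmas [4, 18].

Section 2 presents the method and the main theorem, and Section 3 applies them to the four criteria. All proofs are in the appendices.

## 2. A general method for exact optimization

Fix $K\ge2$ and a criterion $Q(e)=f(O(e),N(e))$. Let $Z(e)$ be the $n\times K$ membership matrix. The $i$th row $b_i(e)$ of $AZ(e)$ counts the neighbors of $i$ by label. Write $d_I(i)$ for the number of neighbors of $i$ in a set $I$, and $D(e)=\{i:e_i\ne c_i\}$. For vectors and matrices, $|\cdot|$ is the largest absolute entry.

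The *closure* $\mathrm{cl}_r(I)$ is obtained from $I$ by repeatedly adding a node with more than $r$ neighbors in the current set. A *rule* is a map $\sigma(b)=Wb+h$ on $\mathbb R^K$, with coefficients in $n^{-2}\mathbb Z$, $|W|\le1/4$ and $|h|\le n$. The *margin* of label $k$ under the rule is
$$\mathrm{mar}_k(b)=\min_{l\ne k}\{\sigma_k(b)-\sigma_l(b)\}.$$
Adding, deleting or relabeling one neighbor changes a margin by at most 1.

Put $\bar d=\max(1,m/n)$ and $r=\sqrt{\bar d}$. The algorithm has four steps.

1. Zero the rows and columns of $A$ belonging to the $\lfloor n/\bar d^2\rfloor$ nodes of largest degree. Let $\hat B$ be the best rank-$K$ approximation of the result, and let $\hat x_i$ be its rows, scaled to unit length when nonzero. For each ordered tuple of nodes $(i_1,\dots,i_K)$, form the labeling that gives node $i$ the index $k$ of the $\hat x_{i_k}$ nearest to $\hat x_i$.
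2. Update each labeling $\lceil\log n\rceil$ times. In one update, every node simultaneously takes a label that maximizes $Q$ with the other labels held fixed.
3. For each resulting $e$ and each rule σ, start with $V=\mathrm{cl}_r\{i:\mathrm{mar}_{e_i}(b_i(e))\le4r+1\}$. While some $i\in V$ and $k$ satisfy $\mathrm{mar}_k(b_i(e))>1+2d_V(i)$, set $e_i=k$ and remove $i$ from $V$.
4. Whenever all connected components of $V$ have at most $\log n$ nodes, maximize $Q$ over the labelings that agree with $e$ outside $V$. Output the best labeling $\hat e$ found, or any labeling if there is none.

We analyze the algorithm under the degree-corrected block model. The diagonal of $A$ is zero, and the entries above it are independent Bernoulli variables with means
$$B_{ij}=\frac\lambda n\theta_i\theta_jP_{c_ic_j},\qquad P=\mathbf 1\mathbf 1^T+\delta S,\qquad 0<\delta\le1,\qquad \sum_i\theta_i=n.$$
The same formula defines $B_{ii}$. A fixed matrix $P$ corresponds to $\delta=1$, and small δ describes a weak signal. Let $\pi_a=n^{-1}\sum_{i:c_i=a}\theta_i$, $\Pi=\mathrm{diag}(\pi)$ and $z_0=(\Pi S\Pi,\pi)$. All parameters may depend on $n$, subject to the following assumptions for a constant $M\ge2$.

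**(1)** All $\theta_i$, $\pi_a$ and $P_{al}$ lie in $[1/M,M]$. Also $|S|\le M$ and $B_{ij}\le1-1/M$. The rows of $P$ satisfy $|P_a-xP_k|\ge\delta/M$ for all $a\ne k$ and $x\in\mathbb R$.

**(2)** Either $\theta=\mathbf 1$, or $f$ does not depend on $N$. There are $\beta>0$, a function $f_0$, and a function $F(X,v)$ whose first and second derivatives are bounded by $M$ on $\{|(X,v)-z_0|\le1/M\}$, such that
$$f(O,N)=f_0(\mathbf 1^TO\mathbf 1)+\beta F(X,v).$$
This identity is required whenever $(X,v)$ is in that set, $v$ is a probability vector, $O=n\lambda(vv^T+\delta X)$ and, if $f$ depends on $N$, $N=nv$.

Let $G(z)$ and $g(z)$ be the gradients of $F$ at $z$ in $X$ and $v$, with $G$ symmetric. Evaluating them at $z_0$, and using single subscripts for rows, define
$$w_{ak}=2(G_a-G_k)\in\mathbb R^K,\qquad \mu_{ak}=\langle w_{ak},(S\Pi)_a\rangle+g_a-g_k.$$

**(3)** $\mu_{ak}\ge1/M$ for all $a\ne k$.

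Assumption (2) asks for smoothness near the truth, and no convexity is needed. Assumption (3) says that the population criterion decreases at a linear rate when nodes of community $a$ receive label $k$.

With $\chi(x)=\exp(-x)-1+x$, the *error exponent* of the criterion is
$$\mathcal J_a=\min_{k\ne a}\ \max_{0\le t\le M}\Big\{t\delta^2\mu_{ak}-\sum_l\pi_lP_{al}\,\chi(t\delta w_{akl})\Big\}.\tag{2.1}$$
For $\varepsilon\in(0,1)$, put
$$\mathcal R=\frac1n\sum_i\exp\{-(1-\varepsilon)\lambda\theta_i\mathcal J_{c_i}\}.$$

**Theorem 2.1.** *There are positive constants $\eta,\kappa,C,\lambda_0$, depending only on $K,M,\varepsilon$, with the following property. Suppose that assumptions (1)–(3) hold and*
$$\lambda\ge\lambda_0,\qquad \mathcal R\le\lambda^{-1/2}.\tag{2.2}$$
*Then, with probability at least $1-Cn^{-\kappa}$:*

*(a) If some global maximizer $e$ of $Q$ has $|D(e)|\le\eta n$, then $Q(\hat e)=\max_{e\in[K]^n}Q(e)$.*

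*(b) Every global maximizer $e$ with $|D(e)|\le\eta n$ has $|D(e)|\le\mathcal Rn$.*

Thus a smooth criterion can be maximized exactly as soon as it is roughly consistent. Section 3 verifies this consistency for the four examples. When $\delta=1$ we have $\mathcal R\le\exp(-\kappa\lambda)$, so (2.2) asks only that λ exceed a constant.

To interpret (2.2), note that a node is within a few edges of a tie with probability roughly $\mathcal R/\sqrt\lambda$, and that it has about λ neighbors. The condition therefore suggests that ties do not percolate. The difficulty is that the relevant ties are those at the maximizer, which depends on the whole graph. Lemma A.4 deals with this dependence.

### 2.1. Computational complexity

There are $n^K$ tuples and $n^{O(K^2)}$ rules. In Step 4, each component has at most $K^{\log n}$ labelings. No edge joins two components, so their effects on $(O,N)$ add. We process the components in turn and keep one labeling for each attainable value of $(O,N)$. There are $n^{O(K^2)}$ such values.

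The total cost is one eigendecomposition and $n^{O(K^2)}$ operations and comparisons of values of $f$. In our examples, the comparisons can be made exactly in polynomial time, because $Q$ or $\exp Q$ is a rational number of polynomial length.

## 3. Applications to community detection

Assumption (1) is in force throughout this section, and $p=P\pi$. We say that a criterion is *solved exactly with exponent $\mathcal J$* if, for every ε, there are constants depending only on $K,M,\varepsilon$ for which (2.2) implies the following. With probability at least $1-Cn^{-\kappa}$, the output is a global maximizer and, up to renaming the labels, misclassifies at most $\mathcal Rn$ nodes.

The Chernoff–Hellinger divergence [1] is
$$\mathrm{CH}(x,y)=\max_{0\le t\le1}\sum_l\pi_l\{(1-t)x_l+ty_l-x_l^{1-t}y_l^t\}.$$

### 3.1. Maximizing the degree-corrected likelihood

**Theorem 3.1.** *The criterion $Q_{DC}$ is solved exactly with exponent $\mathcal J_a=\min_{k\ne a}\mathrm{CH}(P_a,(p_a/p_k)P_k)$.*

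### 3.2. Maximizing the block model likelihood

**Theorem 3.2.** *If $\theta=\mathbf 1$, then $Q_{BM}$ is solved exactly with exponent $\mathcal J_a=\min_{k\ne a}\mathrm{CH}(P_a,P_k)$.*

### 3.3. Maximizing modularity

As in [21], we assume that the communities are assortative. Put $H=P-pp^T/(\pi^Tp)$ and $\nu_a=\pi_ap_a/(\pi^Tp)$.

**Theorem 3.3.** *If $H_{ak}\le-\delta/M$ for all $a\ne k$, then $Q_{NG}$ is solved exactly with exponent*
$$\mathcal J_a=\min_{k\ne a}\max_{x\ge0}\sum_l\pi_lP_{al}\big[1-\exp\{-x(1\{l=a\}-1\{l=k\}-\nu_a+\nu_k)\}\big].$$

Modularity is usually maximized over all partitions, and in a sparse graph the optimum can have many small parts. To handle them, let $\tilde A=A-dd^T/m$. For a set $E$, let $\Psi(E)$ be the maximum of $m\sum_\Gamma\mathbf 1_\Gamma^T\tilde A\mathbf 1_\Gamma$ over partitions of $E$ into parts Γ. This is an integer of absolute value at most $n^4$.

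The function Ψ is superadditive. It is additive on disjoint sets with no edge between them, because splitting a part along an empty cut cannot decrease modularity.

Now allow an extra label 0, put $E(e)=\{i:e_i=0\}$, and define
$$Q_\infty(e)=\sum_{k=1}^K\Big(O_{kk}-\frac{O_k^2}m\Big)+\frac{\Psi(E(e))}m.$$
Here $O$ and $N$ include the label 0, so $O_k$ is still the total degree of the nodes labeled $k$. Maximizing $Q_\infty$ is equivalent to maximizing modularity over all partitions.

We run Steps 1–3 with $Q_{NG}$, and Step 4 with $Q_\infty$ and the additive statistic $(O,N,\Psi)$. A recursion over subsets computes Ψ on all subsets of a component in $O(3^{\log n})$ steps, so the time remains polynomial.

**Theorem 3.4.** *Under the assumption of Theorem 3.3, modularity over all partitions, with any number of parts, is solved exactly with the same exponent.*

Here only a fixed upper bound on $K$ is needed, since one can try each value and keep the best partition.

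### 3.4. Maximizing the extraction criterion

**Theorem 3.5.** *Let $K=2$, $\theta=\mathbf 1$ and $S=\mathrm{diag}(S_{11},0)$ with $S_{11}\ge1/M$. Then $Q_{EX}$ is solved exactly, with the exponent (2.1) of $F=v_2X_{11}/v_1-X_{12}$.*

### 3.5. Theoretical comparisons

For a fixed positive $P$, our results compare with Theorems 3.1–3.4 of [15] as follows. Random degree parameters are covered by conditioning on them and rescaling.

| | Le, Levina and Vershynin | This paper |
|---|---|---|
| Communities | 2 | any fixed $K$ |
| Degree | $\gtrsim\log^2n$ or $\gtrsim\log n$ | at least a constant |
| Optimization | approximate | exact |
| Misclassified fraction | $O(\log n/\sqrt\lambda)$ or $O(1/\sqrt\lambda)$ | $\mathcal R\le\exp(-\kappa\lambda)$ |

Next consider $K$ equal blocks with edge probabilities $b/n<a/n\le1/2$, where $a/b$ is bounded. Take $\lambda=a$ and $\delta=1-b/a$. Theorems 3.1–3.4 all give $\lambda\mathcal J=(\sqrt a-\sqrt b)^2/K$. For $a$ above a constant, exact maximization therefore succeeds when
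$$(\sqrt a-\sqrt b)^2\ge(\tfrac12+\varepsilon)K\log a.$$
By comparison, the exact recovery threshold at logarithmic degrees is $K\log n$ [1]. The exponent in Theorem 3.2 is the optimal one and is already attained by other estimators [17]. Our contribution is to compute the maximizer itself.

The results have limitations. The general bound in [15] is deterministic, whereas ours uses the model, and for $K=2$ their algorithm is much faster. Unlike [9], we give no certificate of optimality. We also do not prove that (2.2) is necessary.

## Appendix A. Proof of results in Section 2

The positive constants $C$ and κ depend only on $K,M,\varepsilon$ and may vary between occurrences. We choose $\lambda_0$ after all other constants. Since $\lambda\le M^3n$, this also makes $n$ large. Euler's number is written $\mathrm e$, and $u_1,\dots,u_K$ is the standard basis of $\mathbb R^K$.

Put $\Lambda=\lambda\delta^2$ and $\omega=\Lambda^{-1/2}$. We have $\chi\ge0$, and $\chi(x)\le x^2$ for $|x|\le1$. Assumptions (2) and (3) therefore give $\kappa\delta^2\le\mathcal J_a\le C\delta^2$. By (2.2), $\Lambda\ge\kappa\log\lambda$. Thus ω is as small as we wish, and $\lambda\delta=\sqrt\lambda/\omega$ exceeds any fixed multiple of $\sqrt\lambda$.

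Let $q_i=\exp\{-(1-\varepsilon/2)\lambda\theta_i\mathcal J_{c_i}\}$. For some constant $\alpha\in(0,1/4]$,
$$\frac1n\sum_iq_i\le\mathcal R\exp(-\kappa\Lambda)\le s:=\lambda^{-1/2-\alpha}.\tag{A.1}$$

We begin with standard edge counts. Let $\mathrm{ed}(I)$ be the number of edges inside $I$.

**Lemma A.1.** *With probability $1-O(1/n)$, the following hold for all nonempty sets $I,J$.*

*(i) $\mathrm{ed}(I)\le C|I|(\log\lambda+\lambda|I|/n)$.*

*(ii) $|\mathbf 1_I^T(A-B)\mathbf 1_J|\le C\sqrt\lambda\max(|I|,|J|)$.*

*(iii) If $J$ is a true community, then $|\mathbf 1_I^T(A-B)\mathbf 1_J|\le C|I|(\sqrt{\lambda L}+L)$, where $L=\log(\mathrm en/|I|)$.*

*Proof.* For (i), let $|I|=j$, $u=\lambda j/n$ and $x=C_0(\log\lambda+u)$, with $C_0$ large. Chernoff's bound gives $\mathbb P(\mathrm{ed}(I)\ge xj)\le y^{xj}$, where $y=\mathrm eM^3u/x\le\min(1/\mathrm e,u)$. Hence $y^x\le u^2\mathrm e^{2-x}$. The union bound over sets of size $j$ is then at most $(j/2n)^j$, which sums to $O(1/n)$.

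For (ii), let $j=\max(|I|,|J|)$ and $L=\log(\mathrm en/j)$. If $j\le n/\lambda$, apply (i) to $I\cup J$ and use $\mathbf 1_I^TB\mathbf 1_J\le Cj$. Otherwise, Bernstein's inequality bounds the deviation by $Cj(\sqrt{\lambda jL/n}+L)\le Cj\sqrt\lambda$, except with probability $2\exp(-4jL)$. There are at most $\exp(2jL)$ pairs of sets, and $jL\ge\log n$.

Part (iii) follows in the same way, with variance at most $C\lambda|I|$. In both parts the diagonal of $B$ contributes at most $|I|$. ∎

On this event, $\kappa\lambda\le\bar d\le C\lambda$ and $d_i\le C(\lambda+\log n)$. Also, for any fixed $C$,
$$|I|\le Csn\quad\Longrightarrow\quad\mathrm{ed}(I)\le\lambda^{1/2-\alpha/4}|I|.\tag{A.2}$$
For such a set $I$ and any $\rho\ge\kappa\sqrt\lambda$, we obtain two facts.

**(S1)** If every node of $I$ has more than ρ neighbors in $I$, then $I$ is empty.

**(S2)** $|\mathrm{cl}_\rho(I)|\le2|I|$. Otherwise, $I$ and the first $|I|$ added nodes would span more than $\rho|I|$ edges, contradicting (A.2).

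We next identify the nodes whose neighborhoods are misleading. For a set $J$, put
$$b_i^J=\sum_{j\in J}A_{ij}u_{c_j},\qquad\zeta_i^J=\frac1{\lambda\delta}\sum_{j\in J}(A_{ij}-\mathbb EA_{ij})u_{c_j},\qquad\bar b_i=\lambda\theta_i\{\pi+\delta(S\Pi)_{c_i}\}.$$
If $|J^c|\le n/\sqrt\lambda$, then
$$b_i^J=\bar b_i+\lambda\delta\zeta_i^J+O(\sqrt\lambda).\tag{A.3}$$
For a large constant $C_1$ and a small constant γ, define
$$\Omega_i=\{\zeta:\ |\zeta|\le C_1,\ \ \theta_i\mu_{c_ik}+\langle w_{c_ik},\zeta\rangle>\gamma\text{ for all }k\ne c_i\}.$$
Call $i$ *weak* if $\zeta_i:=\zeta_i^{[n]}\notin\Omega_i$. Let $\mathcal W$ be the set of weak nodes.

**Lemma A.2.** *(a) With probability at least $1-Cn^{-\kappa}$, $|\mathcal W|\le\min(Csn,\mathcal Rn/2)$.*

*(b) Fix a set $J$ with $|J^c|\le n/\sqrt\lambda$, a vector $x\ne0$, and an interval $\mathcal I$ of length $L$. Then*
$$\mathbb P\big(\zeta_i^J\notin\Omega_i,\ \langle x,b_i^J\rangle\in\mathcal I\big)\le C(1+L/|x|)\,q_i/\sqrt\lambda.$$

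*Proof.* The complement of $\Omega_i$ is a union of $3K-1$ half-spaces. Their indicators are bounded by the functions
$$\exp\{\Lambda(\pm\zeta_l-C_1)\},\qquad\exp\{t\Lambda(\gamma-\theta_i\mu_{c_ik}-\langle w_{c_ik},\zeta\rangle)\},$$
where $t$ attains the maximum in (2.1) for the pair $(c_i,k)$. We have $\log\mathbb E\exp\{-y(A_{ij}-\mathbb EA_{ij})\}\le B_{ij}\chi(y)$. At $\zeta=\zeta_i^J$, the two functions therefore have means at most
$$\exp\{(M^2-C_1)\Lambda\},\qquad\exp\{M\gamma\Lambda-\lambda\theta_i\mathcal J_{c_i}\}.$$
Choose $C_1$ and γ so that both are at most $q_i$.

(a) By (A.1), $\mathbb E|\mathcal W|\le Cn\mathcal R\exp(-\kappa\Lambda)\le\min(Csn,\mathcal Rn/8)$.

Finner's inequality [10] states that $\mathbb E\prod\xi_i\le\prod(\mathbb E\xi_i^2)^{1/2}$ for nonnegative functions $\xi_i$ of independent variables, when each variable enters at most two of them. It gives $\mathbb E\exp(|\mathcal W|/2)\le\exp(\mathbb E|\mathcal W|)$. Since $sn\ge\kappa n^{1/4}$, the bound $Csn$ follows. So does the bound $\mathcal Rn/2$ when $\mathcal R\ge n^{-1/2}$. If $\mathcal R<n^{-1/2}$, then $\Lambda\ge\kappa\log n$ and Markov's inequality suffices.

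(b) Tilt the law of the edges by one of the exponential functions above. The edges remain independent, and their odds change by bounded factors. The coordinates of $b_i^J$ are then independent Bernoulli sums with variances at least $\kappa\lambda$.

The characteristic function of such a sum has modulus at most $\exp\{-\kappa\lambda(1-\cos y)\}$. By Fourier inversion, each value has probability at most $C/\sqrt\lambda$. Condition on all coordinates but one at which $x$ has its largest absolute entry. The tilted probability of $\langle x,b_i^J\rangle\in\mathcal I$ is at most $C(1+L/|x|)/\sqrt\lambda$. Multiply by the normalizing constant, which is at most $q_i$, and sum over the half-spaces. ∎

Fix a small constant $\kappa_1$. Call a rule *admissible* if $|W_k-W_l|\ge\kappa_1$ for all $k\ne l$, and
$$\mathrm{mar}_{c_i}(\bar b_i+\lambda\delta\zeta)\ge\kappa_1\lambda\delta\qquad\text{for all }i\text{ and all }\zeta\in\Omega_i.$$
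Admissibility does not depend on $A$. A labeling $e$ *obeys* a rule if, for all $i$ and $k\in[K]$,
$$\mathrm{mar}_k(b_i(e))>1+d_{E(e)}(i)\quad\Longrightarrow\quad e_i=k.\tag{A.4}$$
The set $E(e)$ is empty except in Theorem 3.4. The vector $b_i(e)$ always counts only the labels $1,\dots,K$.

**Lemma A.3.** *Let η be a sufficiently small constant. With probability at least $1-Cn^{-\kappa}$, some output of Step 2 has at most $Csn$ errors. Moreover, every maximizer $e$ with $|D(e)|\le\eta n$ satisfies $|D(e)|\le2|\mathcal W|$ and obeys an admissible rule.*

*Proof.* Work on the events of Lemmas A.1 and A.2(a).

*The spectral start.* Put $d_*=n\max_{i\ne j}B_{ij}$. Theorem 2.1 of [16] states that, with probability at least $1-1/n$, the following holds. If the edges incident to any set of at most $10n/d_*$ nodes are deleted, and the resulting matrix $A'$ has maximum degree $d'$, then $\|A'-\mathbb EA\|\le C(\sqrt{d_*}+\sqrt{d'})$.

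Step 1 removes at most $10n/d_*$ nodes. Lemma A.1(iii), applied to the $\lfloor n/\bar d^2\rfloor+1$ nodes of largest degree, gives $d'\le C\lambda$. Since $B$ has rank at most $K$,
$$\|\hat B-B\|_F^2\le8K\|A'-B\|^2\le C\lambda.$$
The rows of $B$ have Euclidean norm at least $\kappa\lambda/\sqrt n$. After normalization they take $K$ values $x_a$, whose minimum distance Δ is at least $\kappa\delta$ by assumption (1). Hence $\sum_i\|\hat x_i-x_{c_i}\|^2\le Cn/\lambda$, and all but $Cn/\Lambda$ nodes have $\|\hat x_i-x_{c_i}\|<\Delta/4$. A tuple containing one such node from each community, in order, labels all such nodes correctly. This labeling has at most $\eta n$ errors.

*Moving one node.* For any $e\in[K]^n$, put
$$R_{ka}=\frac1n\sum_i\theta_i1\{e_i=k,\ c_i=a\},\qquad v=R\mathbf 1.$$
Define $z=z(e)=(X,v)$ by $O(e)=n\lambda(vv^T+\delta X)$. By Lemma A.1(ii),
$$|X-RSR^T|\le C\omega.\tag{A.5}$$
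Suppose now that $|D(e)|\le\eta n$, so that $|z-z_0|\le C(\eta+\omega)$. For a node $i$ and a vector $b$, set
$$y=\frac{b-\lambda\theta_iv}{\lambda\delta},\qquad\varphi=2G(z)y+\theta_ig(z).$$
Take $b=b_i(e)$, move $i$ from its label $k$ to $l$, and write $u=u_l-u_k$. The total degree is unchanged. The vector $v$ changes by $\theta_iu/n$, and $X$ changes by
$$\frac{uy^T+yu^T}n-\frac{\theta_i^2uu^T}{n^2\delta}.$$
If $|y|^2\le Cn/(\lambda\delta)$, Taylor's formula shows that $Q$ changes by
$$\frac\beta n\Big\{\varphi_l-\varphi_k+O\Big(\frac1{\lambda\delta}\Big)\Big\}.\tag{A.6}$$
By the definition of $\Omega_i$, there is a constant $\gamma'>0$ such that
$$|z-z_0|\le\gamma',\quad|y-\theta_i(S\Pi)_{c_i}-\zeta|\le\gamma',\quad\zeta\in\Omega_i\quad\Longrightarrow\quad\min_{k\ne c_i}(\varphi_{c_i}-\varphi_k)\ge\gamma/2.\tag{A.7}$$
We take η small relative to $\gamma'$.

*Contraction.* For $b=b_i(e)$,
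$$y-\theta_i(S\Pi)_{c_i}-\zeta_i=\frac{[(A-B)(Z(e)-Z(c))]_i}{\lambda\delta}+O(\eta+\omega).$$
Each column of $Z(e)-Z(c)$ is a difference of indicators of subsets of $D(e)$. Fix a coordinate and a sign, and consider the nodes where the first term on the right exceeds $\gamma'/2$ in that direction. By Lemma A.1(ii), any set of at most $|D(e)|$ such nodes has size at most $C\omega|D(e)|/\gamma'$. Over all directions, there are therefore at most $|D(e)|/4$ such nodes.

At every other node outside $\mathcal W$, (A.6) and (A.7) show that $c_i$ is the unique best label. One update thus leaves at most $|D(e)|/4+|\mathcal W|$ errors. Iterating proves the claim about Step 2. In a maximizer, every node already has a best label, so $|D(e)|\le2|\mathcal W|$.

*The rule.* Let $e$ be such a maximizer, so that $|v-\pi|\le Cs$. For every node, Lemma A.1(iii) gives
$$\lambda\delta|y|\le C\big\{\lambda\delta+\sqrt{\lambda\log n}+\log n+\min(\lambda+\log n,\ sn)\big\}\le C\sqrt{n\lambda\delta}.$$
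The last step uses $\min(\lambda,sn)^2\le n\sqrt\lambda$. Hence (A.6) applies to all nodes.

Up to a multiple of $\mathbf 1$,
$$\lambda\delta\varphi=2G(z)b+\lambda\{\delta g(z)-2G(z)v\}.\tag{A.8}$$
This is immediate if $\theta=\mathbf 1$. Otherwise $f$ depends only on $O$. Differentiating the identity in assumption (2) with respect to $v$, with $O$ fixed, shows that $\delta g-2Gv$ is a multiple of $\mathbf 1$. So (A.8) holds in this case too.

Multiply the right side of (A.8) by a small constant and round its coefficients to $n^{-2}\mathbb Z$. The result is a rule, and rounding changes the relevant scores by $O(1/n)$. By (A.6) and maximality, every label $k\ne e_i$ has margin at most 1. Thus $e$ obeys the rule.

For $b=\bar b_i+\lambda\delta\zeta$ we have $y=\theta_i(S\Pi)_{c_i}+\zeta+O(s/\delta)$, and $s/\delta\le\omega$. So (A.7) gives the margin condition for admissibility. Finally,
$$\langle w_{ak},(S\Pi)_a-(S\Pi)_k\rangle=\mu_{ak}+\mu_{ka}\ge2/M.$$
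The rows of $G(z_0)$ are therefore separated by a constant, and so are those of $G(z)$. ∎

The next lemma is the main step. It covers both a criterion $f(O,N)$ and the criterion $Q_\infty$. Let $e^*$ be the lexicographically first maximizer with $|D(e^*)|\le\eta n$, if there is one. Let $\mathcal G$ be the event that:

- the conclusions of Lemmas A.1 and A.2(a) hold;
- some output of Step 2 has at most $Csn$ errors;
- $e^*$ exists, has at most $Csn$ errors, and obeys an admissible rule.

**Lemma A.4.** *The probability that $\mathcal G$ holds and $\hat e$ is not a maximizer is at most $1/n$.*

*Proof.* Assume $\mathcal G$, and run Step 3 with the labeling $e$ and the rule σ that it provides. By (A.3) and admissibility,
$$\mathrm{mar}_{c_i}(b_i(c))\ge\kappa_1\lambda\delta/2\qquad\text{for }i\notin\mathcal W.\tag{A.9}$$

*Pruning preserves $e^*$.* By (A.9), the nodes whose margin is at most $4r+1$ lie in $\mathcal W\cup\mathrm{cl}_r(D(e))$. Hence $|V|\le Csn$ by (S2).

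Let $D'=\{i:e_i\ne e_i^*\}$, which contains $E(e^*)$. By (A.4),
$$\mathrm{mar}_k(b_i(e))>1+2d_{D'}(i)\quad\Longrightarrow\quad e_i^*=k.\tag{A.10}$$
Initially, a node of $D'\setminus V$ therefore has more than $2r$ neighbors in $D'$, and at most $r$ in $V$. By (S1), $D'\subset V$. By (A.10), every removal preserves this inclusion. When pruning stops,
$$\max_k\mathrm{mar}_k(b_i(e^*))\le1+3d_V(i)\qquad\text{for }i\in V.\tag{A.11}$$
Step 4 now finds a maximizer unless $V$ has a component with more than $\log n$ nodes. Suppose that it has one.

*Enlarging the component.* Put $\rho=\sqrt\lambda$. Starting from this component, repeatedly add either a node with more than ρ neighbors in the current set, or a component of $V$ that meets the current set. The final set $U$ is connected and lies in $\mathrm{cl}_\rho(V)$. Its size ℓ satisfies $\log n<\ell\le Csn$.

Let $U_0=\{i\in U:d_U(i)\le\rho\}$. By (A.2),
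$$|U\setminus U_0|\le2\lambda^{-\alpha/4}\ell.\tag{A.12}$$
By construction, each $i\in U_0$ belongs to $V$ and has $d_V(i)\le d_U(i)$.

*A correctly labeled set.* In the graph induced on $U^c$, let $Y$ be the ρ-closure of
$$\{j\notin U:\ \mathrm{mar}_{c_j}(b_j^{U^c})\le7\rho\}.$$
Every node outside $U$ has at most ρ neighbors in $U$. By (A.9), the displayed set consists of weak nodes, so $|Y|\le Csn$ by (S2). Put $J=(U\cup Y)^c$.

We claim that $e^*=c$ on $J$. Take $j\in J\cap D(e^*)$, and let $x$ be its number of neighbors in $U\cup Y\cup D(e^*)$. The margin of $c_j$ at $b_j(e^*)$ exceeds $7\rho-x$, and by (A.4) it is at most $1+x$. Hence $x>3\rho$, so $j$ has more than ρ neighbors in $J\cap D(e^*)$. The claim follows from (S1).

*Reconstructing $e^*$ without the edges between $U$ and $J$.* Delete these edges, and mark counts in the remaining graph by the superscript $\circ$. Define
$$T^\circ(e')=\big(O^\circ(e'),\ N(e'),\ \Psi(E(e')\cap Y)\big).$$
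Here Ψ still uses the original total degree $m$. The last entry is zero when the label 0 is not in use.

Suppose that $e'$ agrees with $e^*$ outside $Y$ and that $T^\circ(e')=T^\circ(e^*)$. The deleted edges contribute equally to both labelings, so $O(e')=O(e^*)$. Also $E(e^*)\subset V$, and no edge joins $V\cap U$ to $V\setminus U$. Therefore
$$\Psi(E(e'))\ge\Psi(E(e^*)\cap U)+\Psi(E(e^*)\cap Y)=\Psi(E(e^*)).$$
It follows that $e'$ is also a maximizer.

Put $\tau=e^*|_U$ and $t=T^\circ(e^*)$. Let $\tilde e$ be the lexicographically first labeling satisfying
$$|D(\tilde e)|\le\eta n,\qquad\tilde e|_U=\tau,\qquad\tilde e|_J=c|_J,\qquad T^\circ(\tilde e)=t.$$
We have just shown that $\tilde e=e^*$. Given $(U,\sigma,\tau,t,m)$, the definition of $\tilde e$ uses no edge between $U$ and $J$.

Each $i\in U_0$ now satisfies either $d_Y(i)>\rho$ or
$$\zeta_i^J\notin\Omega_i\quad\text{and}\quad\big|(\sigma_k-\sigma_l)(b_i^J+b_i^\circ(\tilde e))\big|\le1+3d_U(i)\ \text{ for some }k\ne l.\tag{A.13}$$
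Indeed, the second condition follows from (A.11). If $d_Y(i)\le\rho$, then (A.11) also gives $\mathrm{mar}_{c_i}(b_i^J)\le6\rho$. By (A.3) and admissibility, this forces $\zeta_i^J\notin\Omega_i$.

*The union bound.* We no longer assume $\mathcal G$. Fix deterministic $(U,U_0,\sigma,\tau,t,m)$, with $|U|=\ell>\log n$, σ admissible and (A.12) satisfied. Define $Y$, $J$ and $\tilde e$ as above, using the fixed integer $m$ in Ψ. Consider the event that $\mathrm{ed}(U)\ge\ell-1$, $|U\cup Y|\le Csn$, $\tilde e$ exists, and each $i\in U_0$ satisfies $d_Y(i)>\rho$ or (A.13).

Expose the edges in three stages.

1. Expose the edges inside $U$ and inside $U^c$. They determine $Y$ and $J$.
2. Expose the edges between $U$ and $Y$. These then determine $\tilde e$ and all $b_i^\circ(\tilde e)$.
3. Expose the edges between $U$ and $J$.

Given the first two stages, the events (A.13) are independent over $i\in U_0$. By Lemma A.2(b), each has probability at most $C(1+d_U(i))q_i/\sqrt\lambda$, and this bound does not involve the second stage. Given the first stage, the events $d_Y(i)>\rho$ are independent. Each has probability at most $\exp(-\rho)\le s/\sqrt\lambda$, because the mean of $d_Y(i)$ is at most $Cs\lambda\le\rho/\mathrm e^2$.

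Given the first stage, our event therefore has probability at most
$$1\{\mathrm{ed}(U)\ge\ell-1\}\prod_{i\in U_0}\frac{C(1+d_U(i))(q_i+s)}{\sqrt\lambda}.$$
For every $i\in U$, the corresponding factor is at least $\lambda^{-2}$. By (A.12), extending the product to $U$ costs at most $2^\ell$. When $\mathrm{ed}(U)\ge\ell-1$, the arithmetic–geometric mean inequality gives
$$\prod_{i\in U}(1+d_U(i))\le\Big(1+\frac{2\,\mathrm{ed}(U)}\ell\Big)^\ell\le\ell\Big(\frac{3\,\mathrm{ed}(U)}{\ell-1}\Big)^{\ell-1}\le\ell\,3^{\ell-1}\binom{\mathrm{ed}(U)}{\ell-1}.$$
The expectation of the right side is at most
$$\ell\,3^{\ell-1}\frac{(\mathbb E\,\mathrm{ed}(U))^{\ell-1}}{(\ell-1)!}\le n\Big(\frac{C\lambda\ell}n\Big)^\ell.$$
By (A.1),
$$\sum_{|U|=\ell}\ \prod_{i\in U}(q_i+s)\le\frac{(2sn)^\ell}{\ell!}\le\Big(\frac{Csn}\ell\Big)^\ell.$$
There are at most $(2K+2)^\ell$ choices of $(U_0,\tau)$ and $n^C$ choices of $(\sigma,t,m)$. For large $\lambda_0$, the total probability is thus at most
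$$n^C\sum_{\ell>\log n}\Big(C\cdot\frac{\lambda\ell}n\cdot\frac{sn}{\ell\sqrt\lambda}\Big)^\ell=n^C\sum_{\ell>\log n}(C\lambda^{-\alpha})^\ell\le\frac1n.\qquad∎$$

*Proof of Theorem 2.1.* Lemmas A.1–A.3 show that, outside an event of probability $Cn^{-\kappa}$, the hypothesis of (a) implies $\mathcal G$. Lemma A.4 then gives (a). Part (b) follows from $|D(e)|\le2|\mathcal W|\le\mathcal Rn$. ∎

## Appendix B. Proof of results in Section 3

In each example, $F$ has an explicit formula such that $Q(e)=f_0(m)+\beta F(z(e))$ whenever $Q(e)$ is finite. Put $\bar F(R)=F(RSR^T,R\mathbf 1)$ for nonnegative matrices $R$ with column sums π. Let $\mathrm{err}(R)$ be the total off-diagonal mass of $R$, minimized over row permutations for the three symmetric criteria. We verify assumption (2), together with
$$\bar F(\Pi)-\bar F(R)\ge\kappa\,\mathrm{err}(R)\tag{B.1}$$
and, with probability $1-O(1/n)$,
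$$\max_e|F(z(e))-\bar F(R(e))|\le C\omega.\tag{B.2}$$

These statements suffice. The derivative of $\bar F(\Pi+x(u_k-u_a)u_a^T)$ at $x=0$ is $-\mu_{ak}$, so (B.1) gives assumption (3) after enlarging $M$. Comparing a maximizer with $c$ shows that it has at most $C\omega n\le\eta n$ errors, after renaming labels where permitted. Theorem 2.1 then applies.

### B.1. Proof of results in Sections 3.1 and 3.2

Let $\mathrm{KL}(x,y)=x\log(x/y)-x+y$ and $\psi(x)=\delta^{-2}\mathrm{KL}(1+\delta x,1)$. Take $\beta=n\Lambda$ and
$$F_{BM}=\sum_{k,l}v_kv_l\,\psi\Big(\frac{X_{kl}}{v_kv_l}\Big),\qquad F_{DC}=F_{BM}-2\sum_kv_k\,\psi\Big(\frac{X_{k+}}{v_k}\Big).$$
A plus sign denotes summation over that index, and empty classes are omitted. Expanding the logarithms shows that $Q-\beta F$ depends only on $m$. Since $\psi(0)=\psi'(0)=0$ and $\psi''(x)=1/(1+\delta x)$, assumption (2) holds uniformly in δ.

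To prove (B.1), let $\hat p=\mathbf 1$ for $Q_{BM}$ and $\hat p=p$ for $Q_{DC}$. Set
$$L_{kl}=\frac{(RPR^T)_{kl}}{(R\hat p)_k(R\hat p)_l},$$
which lies in $[\kappa,C]$. Direct expansion gives
$$\bar F(\Pi)-\bar F(R)=\delta^{-2}\sum_{k,l,a,b}R_{ka}R_{lb}\,\mathrm{KL}(P_{ab},\hat p_a\hat p_bL_{kl}).$$
For each column $b$, choose a row $l(b)$ with $R_{l(b)b}\ge1/(KM)$. Fix $k$ and $a\ne a'$, and keep only the terms with these indices and $l=l(b)$. On the relevant range, $\mathrm{KL}(x,y)\ge\kappa(x-y)^2$. The difference is therefore at least
$$\kappa\delta^{-2}\min(R_{ka},R_{ka'})\,\big|P_a-(\hat p_a/\hat p_{a'})P_{a'}\big|^2\ge\kappa\min(R_{ka},R_{ka'}).$$
Let Δ be the largest of these minima. If $\Delta<1/(KM)$, the rows $l(b)$ are distinct and $\mathrm{err}(R)\le K^2\Delta$. Otherwise $\mathrm{err}(R)\le1\le KM\Delta$. This proves (B.1).

For (B.2), put $\bar O=Z(e)^TBZ(e)$. Each $O_{kl}$ with $k\ne l$, and each $O_{kk}/2$, is a sum ξ of independent Bernoulli variables. The corresponding quantity $\bar\xi$ computed from $\bar O$ satisfies $0\le\bar\xi-\mathbb E\xi\le n$.

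For $x\ge\bar\xi$, Chernoff's bound gives $\mathbb P(\xi\ge x)\le\exp\{-\mathrm{KL}(x,\bar\xi)\}$. For $\xi\le\bar\xi$, we combine the lower-tail Chernoff bound with
$$\mathrm{KL}(\xi,\bar\xi)\le\frac{(\bar\xi-\xi)^2}{\bar\xi}\le\frac{2(\mathbb E\xi-\xi)_+^2}{\bar\xi}+2n.$$
A union bound over $K^{n+2}$ choices shows that $\mathrm{KL}(O_{kl},\bar O_{kl})\le Cn$ for all $e,k,l$, with probability $1-O(1/n)$. The log-sum inequality gives the same bound for row sums. Now use the identity
$$\mathrm{KL}(x,y)-\mathrm{KL}(\bar x,y)=\mathrm{KL}(x,\bar x)+(x-\bar x)\log(\bar x/y)$$
with $(x,\bar x,y)=(O_{kl},\bar O_{kl},n\lambda v_kv_l)$, and likewise for row sums. The logarithm is $O(\delta)$, and $|x-\bar x|\le Cn\sqrt\lambda$. Dividing by $n\Lambda$ gives (B.2).

Finally, put $P'=(\hat p_a/\hat p_k)P_k$. Differentiation yields
$$w_{akl}=\frac2\delta\log\frac{P_{al}}{P'_l},\qquad\mu_{ak}=\frac2{\delta^2}\sum_l\pi_l\,\mathrm{KL}(P_{al},P'_l).$$
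The expression in (2.1) at $t/2$ equals the expression defining $\mathrm{CH}(P_a,P')$ at $t$. The latter is concave and vanishes at 0 and 1, so the two maxima agree. ∎

### B.2. Proof of results in Section 3.3

*Proof of Theorem 3.3.* Assumption (2) holds with $\beta=n\lambda\delta$ and
$$F=\sum_k\Big\{X_{kk}+\frac{v_k^2X_{++}-2v_kX_{k+}-\delta X_{k+}^2}{1+\delta X_{++}}\Big\}.$$
Then $\bar F(R)=\delta^{-1}\mathrm{tr}(RHR^T)$. We prove (B.1) and (B.2) for partitions with any number of parts, allowing $R$ to have any number of rows.

Since $H\pi=0$, we have $H_{aa}\ge\kappa\delta$. Hence
$$\bar F(\Pi)-\bar F(R)\ge\kappa\Big\{\sum_a\Big(\pi_a^2-\sum_kR_{ka}^2\Big)+\sum_k\sum_{a\ne b}R_{ka}R_{kb}\Big\}.$$
The first sum is at least $M^{-1}\sum_a(\pi_a-\max_kR_{ka})$. If the expression in braces is below a small constant, the second sum forces the column maxima into distinct rows, and (B.1) follows. Otherwise (B.1) follows from $\mathrm{err}(R)\le1$.

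By Lemma A.1(ii), $\sum_k|O_{kk}-\bar O_{kk}|\le Cn\sqrt\lambda$. Grouping the parts by the sign of $O_k-\bar O_k$ gives $\sum_k|O_k-\bar O_k|\le Cn\sqrt\lambda$ as well. On the nonnegative orthant, $\sum x_k^2/\sum x_k$ has partial derivatives in $[-1,2]$. This proves (B.2).

Differentiation gives
$$w_{akl}=2(1\{l=a\}-1\{l=k\}-\nu_a+\nu_k),\qquad\delta\mu_{ak}=\sum_l\pi_lP_{al}w_{akl}.\tag{B.3}$$
Since $w_{akk}\le-\kappa$, the expression in (2.1) is at most $\delta^2(Ct-\kappa t^2)$. The restriction $t\le M$ is thus inactive once $M$ is enlarged. Substituting (B.3) gives the stated exponent. ∎

*Proof of Theorem 3.4.* By the preceding proof, every optimal partition is represented by a maximizer of $Q_\infty$ with at most $\eta n$ errors. Lemma A.3, applied to $Q_{NG}$, supplies the required output of Step 2. In view of Lemma A.4, it remains to show that any maximizer $e$ of $Q_\infty$ with $|D(e)|\le\eta n$ has $|D(e)|\le2|\mathcal W|$ and obeys an admissible rule.

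Write $D=D(e)$ and $E=E(e)\subset D$. The associated optimal partition has parts $\Gamma_k=\{i:e_i=k\}$ for $k\in[K]$, and further parts inside $E$. For a set Γ, put $x_\Gamma(i)=(\tilde A\mathbf 1_\Gamma)_i$. Moving $i$ from its part Γ to another part $\Gamma'$ changes modularity by $2\{x_{\Gamma'}(i)-x_\Gamma(i)-d_i^2/m\}$. Since $d_i^2/m\le C$, optimality gives
$$x_{\Gamma'}(i)\le x_\Gamma(i)+C\qquad\text{for }i\in\Gamma.\tag{B.4}$$

*The number of errors.* By Lemma A.1(iii), $|\mathbf 1_I^T(A-B)\mathbf 1|\le C\sqrt{\lambda n|I|}$ for every $I$. The matrix $B-B\mathbf 1\mathbf 1^TB/(\mathbf 1^TB\mathbf 1)$ has entries $\lambda\theta_i\theta_jH_{c_ic_j}/n=O(\lambda\delta/n)$. Together with Lemma A.1(ii), these facts give
$$|\mathbf 1_I^T\tilde A\mathbf 1_J|\le C(\omega+\eta)\lambda\delta\max(|I|,|J|)\qquad\text{when }|I|,|J|\le\eta n.\tag{B.5}$$

Let $\Gamma_k^0$ be the true communities, and let $i\notin\mathcal W$ have $c_i=a$. Applying (A.6) and (A.7) to the labeling $c$ gives $x_{\Gamma_a^0}(i)-x_{\Gamma_k^0}(i)\ge\kappa\lambda\delta$ for $k\ne a$. These $K$ values of $x$ sum to zero, so also $x_{\Gamma_a^0}(i)\ge\kappa\lambda\delta$.

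If $i\in D$, then (B.4) leaves two possibilities. The first is that $|x_J(i)|\ge\kappa\lambda\delta$ for one of the $2K$ sets $J=\Gamma_k\setminus\Gamma_k^0$ or $J=\Gamma_k^0\setminus\Gamma_k$, all of which lie in $D$. The second is that $i$ belongs to a part $\Gamma\subset E$ and $x_\Gamma(i)\ge\kappa\lambda\delta$.

In the first case, apply (B.5) with $I\subset D$, separately for each $J$ and each sign. In the second, apply it with $I\subset J=\Gamma$ and sum over Γ. For small η, we obtain $|D\setminus\mathcal W|\le C(\omega+\eta)|D|\le|D|/2$. Hence $|D|\le2|\mathcal W|$.

*The rule.* Put $\hat\nu_k=O_k/m$ and $\sigma_k(b)=\kappa_0(b_k-\hat\nu_k\sum_lb_l)$, where $\kappa_0$ is a small constant. Then
$$\sigma_k(b_i(e))=\kappa_0\{x_{\Gamma_k}(i)+\hat\nu_kd_E(i)\}.$$
If $e_i\ne0$, (B.4) shows that every other label has margin at most $\kappa_0C(1+d_E(i))$. If $e_i=0$, it gives $x_{\Gamma_k}(i)\le d_E(i)+C$ for all $k$, while $\sum_kx_{\Gamma_k}(i)\ge-d_E(i)$. In this case every label has margin at most $\kappa_0C(1+d_E(i))$. For small $\kappa_0$, the labeling $e$ therefore obeys σ, also after the coefficients are rounded.

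The rows of the coefficient matrix are separated by at least $\kappa_0/2$. With ν in place of $\hat\nu$, (B.3) shows that the margin of $c_i$ at $\bar b_i+\lambda\delta\zeta$ exceeds $\kappa_0\gamma\lambda\delta/2$ for all $\zeta\in\Omega_i$. By Lemma A.1(ii) and $|D|\le Csn$, we have $|\hat\nu-\nu|\le C/\sqrt\lambda$. Using $\hat\nu$ and rounding thus changes this margin by $O(\sqrt\lambda)$, and the rule is admissible. ∎

### B.3. Proof of results in Section 3.4

Assumption (2) holds with $\beta=n\lambda\delta$ and $F=v_2X_{11}/v_1-X_{12}$. By Lemma A.1(ii), $X_{11}$ and $X_{12}$ differ from their population values by at most $C\omega v_1$ and $C\omega$, respectively. This gives (B.2) for every labeling with $N_1>0$. Direct computation yields
$$\bar F(\Pi)-\bar F(R)=S_{11}\Big\{\pi_2R_{21}+\frac{R_{11}R_{12}}{R_{11}+R_{12}}\Big\}.$$
If $R_{11}\le\pi_1/2$, the first term in braces is at least $\pi_1\pi_2/2$. Otherwise the second is at least $\pi_1R_{12}/2$. In both cases the right side is at least $\kappa(R_{12}+R_{21})$. This is (B.1), and Theorem 3.5 follows. ∎
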